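# Unique Information and the Leakage Threshold for Authentication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice, Bob and Eve hold $n$ i.i.d. copies of finite random variables $S$, $Y$ and $Z$. Before any communication, Eve learns $\rho n$ further bits, which may be any function of all the samples. She then takes control of the channel. We show that Bob can authenticate a message to Alice by an interactive protocol if $\rho$ is less than the minimum-synergy unique information $UI(S;Y\backslash Z)$, and that he cannot if $\rho$ is greater. This gives the value of $UI$ an exact cryptographic meaning for every finite distribution. We then extend the Maurer–Wolf theorem on key agreement against active adversaries to this model. Let $u$ be the smaller of $UI(S;Y\backslash Z)$ and $UI(Y;S\backslash Z)$. No key can be generated for $\rho>u$, while for $\rho<u$ the key rate is at least the two-way secret key rate minus $\rho$. The leakage threshold for a positive key rate is exactly the minimum of $u$ and the threshold against a passive Eve, both taken over protocols with polynomial communication. Finally, $UI$ is the only additive and asymptotically continuous unique information that depends only on the $(S,Y)$- and $(S,Z)$-marginals and dominates the weighted input or output deficiency.

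## I. Introduction

Let $S,Y,Z$ be finite random variables with joint distribution $P$, and regard $Y$ and $Z$ as two observations of $S$. A nonnegative information decomposition [2] writes

$$I(S;Y)=\widetilde{UI}(S;Y\backslash Z)+\widetilde{SI}(S;Y,Z),\qquad I(S;Y|Z)=\widetilde{UI}(S;Y\backslash Z)+\widetilde{CI}(S;Y,Z).\tag{1}$$

The unique, shared and complementary terms are nonnegative, and the last two are symmetric in $Y$ and $Z$. Bertschinger et al. [3] obtained such a decomposition $(UI,SI,CI)$ from

$$UI(S;Y\backslash Z)=\min_{Q\in\Delta_P}I_Q(S;Y|Z),\qquad \Delta_P=\{Q:\ Q_{SY}=P_{SY},\ Q_{SZ}=P_{SZ}\}.\tag{2}$$

The zeros of this function have a clear meaning. It vanishes exactly when a randomization of $Z$ has the same joint distribution with $S$ as $Y$ has. Its positive values have been harder to interpret.

Banerjee, Olbrich, Jost and Rauh [1] looked for an interpretation in cryptography, where Alice, Bob and Eve observe i.i.d. copies of $S$, $Y$ and $Z$. They proved that $UI$ is an upper bound on the one-way secret key rate $S_\to(S;Y|Z)$. The bound is tight for Gaussian variables [4], but not in general. Moreover, neither $S_\to$ nor the two-way rate $S_\leftrightarrow$ defines a decomposition of the form (1) [5], [6]. Venkatesh et al. [7] bounded risk differences by a function of $UI$, and described $UI$ informally as the number of bits that one observer must borrow to emulate the other. Tian and Shamai [8] related $CI$ to the gain from cooperation in a broadcast channel. To our knowledge, no cryptographic task was known whose limit equals $UI$ for all $P$.

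Our starting point is a side remark in [1] about an *active* Eve, who can also write on the public channel. Maurer and Wolf [9] showed that the key rate against her is either $S_\leftrightarrow$ or zero. Their criterion can be checked by a linear program [10]. As noted in [1], the criterion for the rate to collapse is the vanishing of

$$u:=\min\{UI(S;Y\backslash Z),\ UI(Y;S\backslash Z)\}.\tag{3}$$

What does a positive value of $u$ guarantee? We show that the two unique informations measure how many bits about the samples Eve must steal before she can pose as one of the parties.

**Example 1.** Let $S$ be a uniform bit. Let $Y$ be $S$ flipped with probability $1/4$, and let $Z$ be $S$ erased, independently, with probability $3/4$. The erasure channel is less noisy than the symmetric channel [11, Ch. 5], so $S_\to(S;Y|Z)=0$.

Under any $Q\in\Delta_P$, only the erased positions contribute to $I_Q(S;Y|Z)$. Given an erasure, $S$ is uniform and differs from $Y$ with probability at most $1/3$. Fano's inequality is tight when all flips are placed on erased positions. Hence

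$$UI(S;Y\backslash Z)=\tfrac34\bigl(1-h(\tfrac13)\bigr)\approx0.061,$$

where $h$ is the binary entropy. By our main theorem, for large $n$ Bob can authenticate messages even after Eve has learned any $0.06n$ bits about the samples. With a suitable $0.07n$ bits, she defeats every protocol.

Authentication from a partly exposed secret has been studied at length. When Alice and Bob hold the same string, an arbitrarily small positive min-entropy rate suffices [12]. Protocols for unequal strings [13]–[15] reconcile the strings, and their guarantees depend on the min-entropy that remains afterwards. They apply to sources far more general than ours. For i.i.d. samples, with Alice's string as the secret, they require $\rho<I(S;Y)-I(S;Z)$. This is the trivial lower bound on $UI$, and it is negative in Example 1. The protocol of [9] needs no reconciliation, but its model has no leakage.

We prove the following for finite i.i.d. sources, with leakage that occurs before the protocol starts.

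- The leakage threshold for interactive authentication from Bob to Alice is exactly $UI(S;Y\backslash Z)$. This is our main result, Theorem 4. It also gives operational expressions for $SI$ and $CI$.
- Key agreement against an active Eve is impossible for $\rho>u$. For $\rho<u$, the key rate is at least $S_\leftrightarrow-\rho$. We also determine the threshold for a positive rate in terms of $u$ and the passive threshold (Theorem 11).

A by-product is a characterization of $UI$ through the weighted deficiencies of [1] (Theorem 13). All proofs are in the Appendix.

## II. Authentication with leakage

Logarithms are to base 2. We assume that $P_Z$ has full support and that $|\mathcal S|,|\mathcal Y|\ge2$. Alice holds $S^n$ and Bob holds $Y^n$, where $(S^n,Y^n,Z^n)\sim P^n$. Both have private coins and know $P$. They share no key and no clock.

**Definition 2.** A *$\rho$-adversary* has coins $\omega$, independent of the samples and of the parties' coins. Before the protocol starts, she learns $Z^n$ and a *leakage*

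$$L=f(S^n,Y^n,Z^n,\omega),$$

where $f$ is any function with at most $2^{\rho n}$ values. She then receives every message that is sent, and she decides what each party receives and when. Her computing power is unlimited.

**Definition 3.** In an *authentication protocol*, Bob has a message $M$, and Alice outputs a message or the symbol $\bot$. A *forgery* occurs if Alice outputs a message other than $M$, or if she outputs a message before Bob has finished his part. The protocol has *error $\epsilon$ at leakage rate $\rho$* if the following hold.

1. For every $M$, if Eve relays all messages faithfully, Alice outputs $M$ with probability at least $1-\epsilon$.
2. No $\rho$-adversary causes a forgery with probability greater than $\epsilon$, even if she chooses $M$ at the moment when she starts Bob.

**Theorem 4.** Let $P$ be any distribution on finite alphabets.

(a) If $0\le\rho<UI(S;Y\backslash Z)$, there is $c>0$ such that, for all integers $n$ and $1\le k\le c\sqrt n$, messages of $2^k$ bits can be authenticated with error $2^{-k}$ at leakage rate $\rho$. The protocol has $O(k)$ rounds, and each party reads $O(k^2)$ samples. The constants depend only on $P$ and $\rho$.

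(b) If $\rho>UI(S;Y\backslash Z)$, a $\rho$-adversary can compute a string $Y'$ such that the law of $(S^n,Y')$ is within $o(1)$ of $P_{SY}^n$ in total variation. Consequently, every protocol has error at least $\frac12-o(1)$, even for one-bit messages.

Write $\tau(Y|Z)$ for the supremum of the leakage rates at which a holder of $Y^n$ can authenticate a bit to Alice, with vanishing error, against a holder of $Z^n$. Write $\tau(Y)$ when $Z$ is constant. Here and below, $\sup\emptyset=0$. Theorem 4 and (1) give all the terms of the decomposition.

**Corollary 5.** We have $\tau(Y)=I(S;Y)$ and

$$\begin{aligned}UI(S;Y\backslash Z)&=\tau(Y|Z),\\ SI(S;Y,Z)&=\tau(Y)-\tau(Y|Z)=\tau(Z)-\tau(Z|Y),\\ CI(S;Y,Z)&=\tau(YZ)-\tau(Y)-\tau(Z|Y).\end{aligned}$$

Thus the shared information is the number of leaked bits per sample that Eve saves by knowing $Z$. Its symmetry becomes a reciprocity law: $Z$ helps exactly as much in impersonating a holder of $Y$ as $Y$ helps in impersonating a holder of $Z$.

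## III. Simulating and testing an observation

### A. Simulation

Theorem 4(b) makes the informal reading in [7] precise. It follows from the usual rejection sampling method for channel simulation; see, e.g., [16]. We need the following one-shot form.

**Lemma 6.** Let $X,V$ be finite random variables and let $Z$ be a function of $X$. Let $c\ge0$, let $J\ge1$ be an integer, and put $\delta=\Pr[P(V|X)>2^cP(V|Z)]$. There are coins $\omega$ independent of $X$, a function $L$ of $(X,\omega)$ with at most $J$ values, and a function $V'$ of $(Z,L,\omega)$ such that

$$\|P_{XV'}-P_{XV}\|_{\mathsf{TV}}\le\delta+\exp(-J2^{-c}).$$

Part (a) needs more than the converse of this lemma. Eve does not have to reproduce all of $Y^n$. She can concentrate her leakage on a few positions or spend it on parities between positions. She can also question Bob while Alice waits for an answer.

### B. A test that survives leakage

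A *certificate* is a pair of real functions $a$ on $\mathcal S\times\mathcal Y$ and $b$ on $\mathcal S\times\mathcal Z$ such that

$$\sum_sP(s|z)\,2^{a(s,y)-b(s,z)}\le1\qquad\text{for all }y,z.\tag{4}$$

Its *value* is $\bar a-\bar b$, where $\bar a=\mathbb E\,a(S,Y)$ and $\bar b=\mathbb E\,b(S,Z)$. The next lemma is convex duality for (2), which was used for computation in [17].

**Lemma 7.** For every $\rho<UI(S;Y\backslash Z)$, there is a certificate of value greater than $\rho$.

Next we show that a random set of positions receives no more than its share of the leakage. This is a relative version of the min-entropy sampling lemma of Nisan–Zuckerman and Vadhan [18], [19].

**Lemma 8.** Let $(U_i,Z_i)_{i\le n}$ be i.i.d. finite pairs, and let $L$ be jointly distributed with them and have at most $2^{\sigma n}$ values. Let $A$ be an independent, uniformly random $t$-element subset of $[n]$, and put $V=(Z^n,L,A)$. For every $\eta>0$ there is $\gamma>0$, depending only on $\eta$ and $P_{UZ}$, such that

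$$\Pr\left[\log\frac{P(U_A|V)}{\prod_{i\in A}P(U_i|Z_i)}>(\sigma+4\eta)t\right]\le3\cdot2^{-\gamma t}.$$

Fix $\rho<UI(S;Y\backslash Z)$ and a certificate of value $\rho+9\eta$, with $\eta>0$. We say that a reply $y\in\mathcal Y^A$ *passes* the challenge $A$ if

$$\sum_{i\in A}a(S_i,y_i)\ge(\bar a-\eta)|A|.\tag{5}$$

Alice can evaluate this test on her own.

**Lemma 9.** There is $\gamma>0$, independent of $n$ and $t$, with the following property. Let $L$ have at most $2^{(\rho+\eta)n}$ values, and let $A$ be a uniformly random $t$-element subset of $[n]$, independent of $(S^n,Y^n,Z^n,L)$. Then:

1. $Y_A$ fails with probability at most $2^{-\gamma t}$.
2. Any list of at most $2^{\eta t}$ replies computed from $(Z^n,L,A)$ contains a passing reply with probability at most $5\cdot2^{-\gamma t}$.

### C. The protocol

We encode a hash of the message in the *sizes* of the challenges. To change the message, Eve must then either answer a challenge without Bob's help, or answer a long challenge with the help of one short reply. Lemma 9 covers both cases.

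Revealing samples as a proof of identity comes from [9], and bitwise challenge–response with a balanced code comes from [12]. The use of unequal lengths adapts the two-slot technique of Pass [20].

Fix an integer $g\ge\max\{2,\eta^{-1}\log|\mathcal Y|\}$. Call a subset of $[n]$ *short* if it has $t$ elements and *long* if it has $gt$ elements. The value $t=O(k)$ is chosen in the proof. Put $w=2k+1$. For a message $M$ of $2^k$ bits and $x\in GF(2^w)$, let

$$h_x(M)=\sum_{i=1}^{2^k}M_ix^{i-1}.$$

Let $v(M,x)\in\{0,1\}^{4w}$ consist of the bits of $(x,h_x(M))$ followed by their complements. The protocol has $m=4w+2$ rounds.

1. In each round, Alice sends a fresh uniformly random set $A$ of the prescribed size, and Bob replies with $Y_A$. If the set he receives has the wrong size, he stops.
2. Rounds 1 and 2 are short. Bob attaches $M$ to his first reply. When he sends his second reply, he draws $x$ uniformly and attaches it.
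3. Round $j+2$ is long if $v_j=1$ and short otherwise. Bob computes $v$ from $(M,x)$. Alice computes it from the pair $(M',x')$ that she received.
4. After round $m$, Alice evaluates all the tests (5). She outputs $M'$ if all replies pass, and $\bot$ otherwise.

## IV. Secret key agreement against active adversaries

We use the standard security notion for key agreement over an insecure channel, as in [15].

**Definition 10.** In a *key agreement protocol*, Alice and Bob output $K_A,K_B\in\{0,1\}^\ell\cup\{\bot\}$. The protocol has *error $\epsilon$ at leakage rate $\rho$* if the following hold.

1. If Eve relays faithfully, then $K_A=K_B\ne\bot$ with probability at least $1-\epsilon$.
2. For every $\rho$-adversary, the parties output two different keys, neither of them $\bot$, with probability at most $\epsilon$.
3. For every $\rho$-adversary and each party, the joint law of that party's output and Eve's view changes by at most $\epsilon$ in total variation when an output other than $\bot$ is replaced by an independent uniform string.

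Let $S^*_\rho$ be the supremum of $\liminf\ell/n$ over sequences of protocols with vanishing error and communication polynomial in $n$. Define $S_\rho$ in the same way for $\rho$-adversaries who always relay faithfully. The corresponding thresholds are

$$\rho_{\rm act}=\sup\{\rho:S^*_\rho>0\},\qquad\rho_{\rm pass}=\sup\{\rho:S_\rho>0\}.$$

**Theorem 11.** Let $P$ be any distribution on finite alphabets, and let $u$ be as in (3).

(a) If $\rho>u$, every protocol with $\ell\ge1$ has error at least $\frac14-o(1)$. In particular, $S^*_\rho=0$.

(b) If $0\le\rho<u$, then $S^*_\rho\ge S_\leftrightarrow(S;Y|Z)-\rho$.

(c) $\rho_{\rm act}=\min\{UI(S;Y\backslash Z),\ UI(Y;S\backslash Z),\ \rho_{\rm pass}\}$.

At $\rho=0$, part (b) is the achievability half of the Maurer–Wolf theorem. For $\rho>0$, one cannot simply reserve a few samples for authentication. Leaked parities may expose the reserve once the other samples have been discussed in public. We instead convert the samples into key in stages. Each stage is authenticated using both the key obtained so far and the unused samples. By additivity, their combined unique information stays above the leakage throughout.

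**Example 12.** In Example 1, $Y-S-Z$ is a Markov chain. Both $UI(Y;S\backslash Z)$ and $S_\leftrightarrow$ lie between $I(Y;S)-I(Y;Z)$ and $I(S;Y|Z)$ [1]. Hence both equal $\frac34(1-h(\frac14))\approx0.142$. It follows that $\rho_{\rm act}=u\approx0.061$. The key rate exceeds $0.08$ for every $\rho<u$ and is zero for every $\rho>u$. It therefore jumps at the unique information.

## V. Unique information from deficiencies

The weighted output and input deficiencies of [1] are

$$\delta_o^\pi=\min_\lambda D(P_{Y|S}\,\|\,\lambda\circ P_{Z|S}\,|\,P_S),\qquad\delta_i^\pi=\min_{\bar\lambda}D(P_{S|Y}\,\|\,P_{S|Z}\circ\bar\lambda\,|\,P_Y).$$

Here $\lambda$ is a channel from $\mathcal Z$ to $\mathcal Y$, $\bar\lambda$ is a channel from $\mathcal Y$ to $\mathcal Z$, and the alphabets are restricted to the supports. The two deficiencies induce different decompositions. Certificates show that, under two asymptotic requirements, both lead to $UI$.

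Call a function $F$ *asymptotically continuous* if

$$|F(P)-F(P')|\le C\epsilon\log|\mathcal S\times\mathcal Y\times\mathcal Z|+\zeta(\epsilon),\qquad\epsilon=\|P-P'\|_{\mathsf{TV}},$$

for a constant $C$ and a bounded function $\zeta$ that tends to $0$ at $0$, neither depending on the alphabets.

**Theorem 13.** Let $\widetilde{UI}$ be the unique information of a nonnegative decomposition defined for all finite alphabets. Suppose that:

1. it depends only on $P_{SY}$ and $P_{SZ}$;
2. it is additive on i.i.d. copies and asymptotically continuous;
3. either $\widetilde{UI}\ge\delta_o^\pi$ for all $P$, or $\widetilde{UI}\ge\delta_i^\pi$ for all $P$.

Then $\widetilde{UI}=UI$.

The function $UI$ has all these properties [1], [3], so they characterize it.

## VI. Conclusion

For finite i.i.d. sources, the minimum-synergy unique information is the rate of prior leakage up to which interactive authentication is possible. The simulatability condition of Maurer and Wolf is the case in which this threshold is zero. For key agreement, an active adversary lowers the leakage threshold from $\rho_{\rm pass}$ to $\min\{u,\rho_{\rm pass}\}$.

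We have not determined the exact key rate below the threshold. In particular, we do not know whether $S^*_\rho=S_\rho$ for all $\rho<u$. We also leave open the behavior at the threshold itself, and the effect of leakage that occurs during the protocol.

## APPENDIX

### A. Standard facts

We use the following published results.

*Hoeffding's inequality* [21]. Consider a sum of $t$ variables with values in an interval of length $\Lambda$, either independent or sampled without replacement from a finite population. It exceeds its mean by $\eta t$ with probability at most $\exp(-2\eta^2t/\Lambda^2)$.

*Leftover hashing* [22]. Let $H_\infty(K|W)=-\log\mathbb E\max_\kappa P(\kappa|W)$. Conditioning on a further variable with $J$ values lowers this by at most $\log J$. Let $G$ be an independent random member of a 2-universal family with $\ell$-bit outputs. Then $(G(K),G,W)$ is within $2^{(\ell-H_\infty(K|W))/2}$ in total variation of a uniform string paired with an independent $(G,W)$.

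*Strong secrecy* [23]. Every rate below $S_\leftrightarrow$ is achievable on an authenticated channel, without leakage, in the following sense. The two keys, the transcript and $Z^n$ have a law within $o(1)$ of one in which the keys are equal, uniform and independent of the rest. The construction repeats a fixed protocol and then applies reconciliation and hashing, so its communication is linear in $n$.

*Additivity* [3, Lemma 19]. $UI$ is additive on independent triples.

### B. Proofs

**Proof of Lemma 6.** For each $z$, let the coins supply independent candidates $v_1,\dots,v_J\sim P(\cdot|z)$, together with randomness for accepting them. Given $X=x$ and $Z=z$, call $v$ *good* if $P(v|x)\le2^cP(v|z)$. Accept a good candidate with probability $2^{-c}P(v|x)/P(v|z)$, and reject all others. Let $L$ be the first accepted index, or $1$ if there is none, and put $V'=v_L$.

A single trial accepts a given good $v$ with probability $2^{-c}P(v|x)$, and it accepts nothing with probability at least $1-2^{-c}$. Hence, for good $v$,

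$$\Pr[V'=v\,|\,x]\ge P(v|x)\bigl(1-(1-2^{-c})^J\bigr).$$

Summing over good pairs $(x,v)$ gives the bound. ∎

**Proof of Lemma 7.** For any distribution $Q$ and real functions $a(s,y)$ and $\beta(s,z)$, put

$$\Phi(Q,a,\beta)=H_Q(S|YZ)+\mathbb E_Q[a-\beta]-\mathbb E_P[a-\beta].$$

Its infimum over $(a,\beta)$ is $H_Q(S|YZ)$ if $Q\in\Delta_P$, and $-\infty$ otherwise. The function $\Phi$ is continuous and concave in $Q$ on a compact simplex, and it is affine in $(a,\beta)$. The minimax theorem and the Gibbs variational formula give

$$H(S|Z)-UI(S;Y\backslash Z)=\inf_{a,\beta}\Bigl\{\max_{y,z}\log\sum_s2^{a(s,y)-\beta(s,z)}-\mathbb E_P[a-\beta]\Bigr\}.$$

Choose $a,\beta$ for which the expression in braces is less than $H(S|Z)-\rho$. Adding a constant to $\beta$ does not change this expression, so we may assume that the maximum is $0$. Put $b(s,z)=\beta(s,z)+\log P(s|z)$ where $P(s|z)>0$, and $b=0$ elsewhere. Then (4) holds, and $\bar a-\bar b=\mathbb E_P[a-\beta]+H(S|Z)>\rho$. ∎

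**Proof of Lemma 8.** Put

$$r_i=\frac{P(U_i|U^{i-1},Z^n,L)}{P(U_i|Z_i)},\qquad\theta=2^\eta-1,\qquad\xi_i=\log(r_i+\theta).$$

Almost surely $0<r_i\le1/p$, where $p$ is the least positive value of $P_{U|Z}$. Thus the $\xi_i$ lie in a bounded interval that depends only on $p$ and $\eta$.

For any set $B\subseteq[n]$ and any function $F\ge0$,

$$\mathbb E\Bigl[F(U_B)\prod_{i\in B}r_i^{-1}\,\Big|\,Z^n,L\Bigr]\le\sum_{u_B}F(u_B)\prod_{i\in B}P(u_i|Z_i).\tag{6}$$

To see this, expand $P(u^n|Z^n,L)$ by the chain rule. Division by $r_i$ replaces the $i$th factor by $P(u_i|Z_i)$. Enlarge the sum to all $u^n$, defining conditional distributions arbitrarily on null histories. Summing out the coordinates outside $B$, from last to first, gives (6).

Expanding the product and applying (6) with $F=1$ yields

$$\mathbb E\Bigl[\prod_{i=1}^n(1+\theta/r_i)\,\Big|\,Z^n,L\Bigr]\le(1+\theta)^n=2^{\eta n}.$$

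By Bayes' rule, $\prod_ir_i=P(L|U^n,Z^n)/P(L|Z^n)\le1/P(L|Z^n)$. The last quantity has expectation at most $2^{\sigma n}$. Hence $\mathbb E\,2^{\sum_i\xi_i}\le2^{(\sigma+\eta)n}$. By Markov's inequality, $\sum_i\xi_i\le(\sigma+2\eta)n$ except with probability $2^{-\eta n}$.

The set $A$ is independent of the $\xi_i$. Hoeffding's inequality for sampling without replacement therefore gives

$$\sum_{i\in A}\log r_i\le\sum_{i\in A}\xi_i\le(\sigma+3\eta)t,$$

except with further probability $2^{-\gamma t}$, for a suitable $0<\gamma\le\eta$.

Finally, condition on $V$ and apply (6) with $B=A$ and $F(u_A)=P(u_A|V)/\prod_{i\in A}P(u_i|Z_i)$, taking $0/0=0$. The right side is $1$. So $F(U_A)\le2^{\eta t}\prod_{i\in A}r_i$ except with probability $2^{-\eta t}$. The three estimates together prove the lemma. ∎

**Proof of Lemma 9.** The first claim is Hoeffding's inequality. For the second, put $V=(Z^n,L,A)$ and let $\mathcal G$ be the event that

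$$P(S_A|V)\le2^{(\rho+5\eta)t}\prod_{i\in A}P(S_i|Z_i)\qquad\text{and}\qquad\sum_{i\in A}b(S_i,Z_i)\le(\bar b+\eta)t.$$

Lemma 8 and Hoeffding's inequality give $\Pr[\mathcal G^c]\le4\cdot2^{-\gamma t}$ for a suitable $0<\gamma\le\eta$.

Condition on $V$ and fix a reply $y$ in the list. If $\mathcal G$ holds and $y$ passes, then

$$\sum_{i\in A}\bigl(a(S_i,y_i)-b(S_i,Z_i)\bigr)\ge(\rho+7\eta)t.$$

Under the product law $\prod_{i\in A}P(\cdot|Z_i)$, this inequality has probability at most $2^{-(\rho+7\eta)t}$, by (4) and Markov's inequality. The first condition in $\mathcal G$ then gives

$$\Pr[\mathcal G,\ y\text{ passes}\,|\,V]\le2^{-2\eta t}.$$

A union bound over the list completes the proof. ∎

**Proof of Theorem 4(a).** Let $t$ be the least integer with $10m2^{-\gamma t}\le2^{-k-1}$, where $\gamma$ is from Lemma 9. Both $t$ and $m$ are $O(k)$. Each party reads at most $mgt=O(k^2)$ samples. Choose $c$ so that $k\le c\sqrt n$ implies $gt\le n$ and $mgt\log|\mathcal Y|\le\eta n$.

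We may assume that Alice draws $2m$ independent sets in advance, a short one and a long one for each round, and uses whichever is prescribed. By Lemma 9, the true replies to all these sets pass, except with probability $2m2^{-\gamma t}$. This proves the first condition of Definition 3. It does so even if $M$ depends on the samples.

Now fix a $\rho$-adversary. Let *window $j$* be the time between Alice's sending her $j$th challenge and her receiving a reply to it. The windows are disjoint. Call a window *weak* if Bob sends no reply during it, or if Alice's challenge is long and Bob sends just one reply, which is short.

*Replies in weak windows rarely pass.* Fix $j$ and one of the two sets $A$ drawn for round $j$. Fix all other coins of all three parties. Let $L^+$ consist of $L$ and the samples that Bob discloses before window $j$, padded to $mgt$ symbols. Then $L^+$ does not depend on $A$, and it has at most $2^{(\rho+\eta)n}$ values.

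Alice's challenges do not depend on $S^n$ except through what she receives. Bob uses $Y^n$ only through the samples he discloses. Hence $(Z^n,L^+)$ determines the execution up to window $j$.

Suppose that $A$ is used and the window is weak. If $A$ is short, Eve's reply is determined by $(Z^n,L^+,A)$. If $A$ is long, it is determined by these data and at most $t$ further symbols from Bob. Trying all values of those symbols gives a list, computed from $(Z^n,L^+,A)$, of at most $|\mathcal Y|^t\le2^{\eta gt}$ replies. Lemma 9 applies in both cases. Summing over the $2m$ sets, the probability that some weak window ends in a passing reply is at most $10m2^{-\gamma t}\le2^{-k-1}$.

*A forgery needs a weak window or a hash collision.* Suppose that Alice outputs $M'$ and no window is weak. Each of the $m$ windows contains a reply from Bob, and he sends at most $m$ replies. So his $j$th reply falls in window $j$ for every $j$. In particular, he has finished. Also, both $M$ and $M'$ were fixed before he drew $x$.

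Distinct messages give a nonzero difference polynomial of degree less than $2^k$. So the event that two distinct messages $M,M'$ are fixed before $x$ is drawn and satisfy $h_x(M)=h_x(M')$ has probability at most $2^{k-w}=2^{-k-1}$.

Outside this event, $M'\ne M$ implies $(x',h_{x'}(M'))\ne(x,h_x(M))$. Since $v$ contains each bit together with its complement, there is then a $j$ with $v_j(M',x')=1$ and $v_j(M,x)=0$. Window $j+2$ is weak, which is a contradiction. The probability of a forgery is therefore at most $2^{-k}$. ∎

**Proof of Theorem 4(b).** Let $Q$ attain the minimum in (2). Under $Q^n$, the law of large numbers gives

$$\frac1n\log\frac{Q^n(Y^n|S^n,Z^n)}{Q^n(Y^n|Z^n)}\longrightarrow UI(S;Y\backslash Z)\quad\text{in probability}.$$

Apply Lemma 6 under $Q^n$, with $X=(S^n,Z^n)$, $V=Y^n$, side information $Z^n$, $c=n(\rho+UI)/2$ and $J=\lfloor2^{\rho n}\rfloor$. Since $Q_{SZ}=P_{SZ}$, the resulting leakage can be computed from the actual samples. Since $Q_{SY}=P_{SY}$, it produces the required $Y'$.

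Eve now gives Bob the message $0$ and ignores him. She runs his algorithm herself with $Y'$ and the message $1$. Alice outputs $1$ with probability at least $1-\epsilon-o(1)$, and this must be at most $\epsilon$. ∎

**Proof of Theorem 11(a).** By symmetry, assume $\rho>UI(S;Y\backslash Z)$. Eve runs Bob's algorithm on the string $Y'$ from Theorem 4(b). With probability at least $1-\epsilon-o(1)$, Alice outputs a key and Eve obtains the same key. If Alice's key were replaced by an independent uniform string, this probability would be at most $\frac12$. Hence $1-\epsilon-o(1)\le\frac12+\epsilon$. ∎

**Proof of Theorem 11(b) and (c).** Steps 1–3 describe a scheme common to both parts. Steps 4 and 5 specialize it.

*Step 1: The scheme.* There is a fixed number $N$ of stages. In stage $j$, the parties run a subprotocol $\Pi_j$ on the open channel, with fresh coins, and each records its transcript. Two *checks* follow. In check $2j-1$, Bob authenticates his record to Alice. In check $2j$, Alice authenticates hers to Bob. The receiving party, called the *verifier*, halts with $\bot$ unless the check returns the verifier's own record.

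Each check is the protocol of Theorem 4(a), with $k=\lfloor n^{1/3}\rfloor$, on a source specified below. Records of polynomial length fit into $2^k$ bits for large $n$. All checks together read $O(n^{2/3})$ symbols.

The subprotocols give Alice and Bob raw keys $K$ and $K'$. As the last message of $\Pi_N$, Alice sends a random member $G$ of a 2-universal family. The outputs are $G(K)$ and $G(K')$.

Given the samples and coins, let $C_j$ be the transcript that $\Pi_j$ has when all subprotocols are run undisturbed. From now on, the raw keys also refer to this undisturbed run. Say that Eve *alters* $\Pi_j$ if she delivers a message different from the corresponding message of $C_j$. If the parties' records of $\Pi_1,\dots,\Pi_j$ agree, then they equal $C_1,\dots,C_j$, by induction on the messages.

Before the first forgery, a verifier passes a check only after the other party has completed it with the same record. Since the roles alternate, the following hold up to the first forgery.

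- (F1) If a party has completed stage $j$, then $\Pi_1,\dots,\Pi_j$ are finished at both ends and were not altered.
- (F2) When either party enters check $i$, all replies of earlier checks have been sent.
- (F3) Until the verifier of check $i$ decides, no reply of a later check is sent, and neither party gets past check $i+1$.

*Step 2: Reduction to a single check.* Fix check $i$, in stage $j$. Let $L_i$ consist of $L$ and the symbols disclosed in checks before either party enters check $i$. It has at most $2^{\rho n+o(n)}$ values and does not depend on the coins of check $i$.

Consider an attacker on check $i$ alone. Suppose that she knows $Z^n$, $L_i$, Eve's coins and the coins of the other checks. Suppose also that she can reproduce $\Pi_1,\dots,\Pi_{j+1}$ in executions whose first forgery is in check $i$, up to that forgery. She simulates Eve and everything outside check $i$. By (F2) and (F3), she lacks only the verdicts of the other checks, which she guesses at random. She thus forges with probability at least

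$$4^{-N}\Pr[\text{the first forgery is in check }i].$$

In Steps 4 and 5 we verify that Theorem 4(a) applies to this attacker, up to an $o(1)$ change of distribution. It follows that forgeries have probability $o(1)$. It follows in the same way that all checks pass with probability $1-o(1)$ when Eve relays faithfully. For this we use that the first condition of Definition 3 was proved for messages that may depend on the samples.

*Step 3: Secrecy.* Fix Eve's coins. Let $W$ consist of $Z^n$, $L$ and the undisturbed transcripts without $G$. Suppose that $\Pr[K\ne K']=o(1)$ and that $(K,W)$ is within $o(1)$ of a pair satisfying

$$H_\infty(K|W)\ge\alpha n-o(n),\tag{7}$$

uniformly over adversaries. We claim that every key rate below $\alpha$ is then achievable. Agreement of the outputs follows from (F1).

For secrecy, consider a modified execution. The messages of the subprotocols are replayed from $C_1,\dots,C_N$, and everything stops as soon as Eve alters one. By (F1), if there is no forgery and a party outputs a key in either execution, then the two executions coincide. So it suffices to show that $G(K)$ is nearly uniform given all messages and verdicts of the modified execution and given $W$.

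These messages and verdicts are determined by $W$, $G$, the coins of the checks, and $O(n^{2/3})$ adaptively read symbols of $(S^n,Y^n,K,K')$. At a cost of $o(1)$, replace $(K,W)$ by the pair satisfying (7), keeping the conditional law of the other variables.

There are $2^{o(n)}$ possible sets $B$ of positions read. The event that the set read equals a given $B$ is determined by $W$, $G$, the coins of the checks and the symbols in $B$. The distance of $G(K)$ from uniform is therefore at most the sum, over all fixed $B$, of its distance from uniform given these data. For fixed $B$, the hash $G$ is independent of $K$, $W$ and the symbols in $B$. Leftover hashing bounds the sum by

$$2^{o(n)}\,2^{(\ell-\alpha n+o(n))/2}.$$

This tends to zero for $\ell=\lfloor\alpha'n\rfloor$ with $\alpha'<\alpha$.

*Step 4: Part (b).* We may assume $S_\leftrightarrow>\rho$. Choose a rational $R$ with $\rho<R<S_\leftrightarrow$, a positive integer $d$ such that $Rd$ is an integer, and $N$ such that

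$$(N-2)\min\{R,u\}>N\rho.\tag{8}$$

Split the samples into $N$ pieces of length $dn'$, where $n'=\lfloor n/(Nd)\rfloor$. The few samples left over are not used and are given to the attacker. Let $\Pi_j$ be a strongly secret protocol on piece $j$, with keys $K_j,K_j'$ of $Rdn'$ bits. Put $K=(K_1,\dots,K_N)$ and $K'=(K'_1,\dots,K'_N)$.

The checks of stage $j$ use a source of $n'$ symbols. Each symbol consists of $Rd$ bits from each of the keys of stages $1,\dots,j-1$, and $d$ samples from each of the pieces $j+2,\dots,N$. With ideal keys, this source is i.i.d. By additivity, its unique information in either direction is at least $(N-2)d\min\{R,u\}$ per symbol. By (8), this exceeds the rate $Nd\rho+o(1)$ of $L_i$ by a constant.

Give the attacker of Step 2 the following data $\Theta$:

- the transcripts and the $Z$-samples of pieces $1,\dots,j-1$;
- all samples and subprotocol coins of piece $j$, and of piece $j+1$ if it exists;
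- the leftover samples and the coins listed in Step 2.

She can replay the earlier subprotocols by (F1), and she can run $\Pi_j$ and $\Pi_{j+1}$ herself. By strong secrecy, the source of the check and $\Theta$ are jointly within $o(1)$ of an ideal source and an independent $\Theta$.

The leakage $L_i$ can be generated from the source and $\Theta$ according to its conditional law. Treat $\Theta$ and the randomness used for this as the attacker's coins. For the ideal source, she is then an adversary in the sense of Definition 2, and Theorem 4(a) applies.

Finally, $K$ is within $o(1)$ of a uniform string of $Rn-O(1)$ bits that is independent of $Z^n$ and the transcripts. Conditioning on $L$ costs at most $\rho n$ bits. So (7) holds with $\alpha=R-\rho$. Letting $R$ approach $S_\leftrightarrow$ proves (b).

*Step 5: Part (c).* Part (a) and $S^*_\rho\le S_\rho$ give $\rho_{\rm act}\le\min\{u,\rho_{\rm pass}\}$. Conversely, let $0\le\rho<\min\{u,\rho_{\rm pass}\}$. Choose $\rho'>\rho$ with $S_{\rho'}>0$, and choose $0<\beta<1$ with

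$$\rho+\beta\log(|\mathcal S||\mathcal Y|)<u.\tag{9}$$

Take $N=2$. In $\Pi_1$, Alice sends a uniformly random set $T$ of $t=\lfloor\beta n\rfloor$ positions. In $\Pi_2$, the parties run on these positions a protocol of positive rate that is secure against faithfully relaying $\rho'$-adversaries. An output $\bot$ of that protocol is replaced by the zero string. All four checks use the original $n$ samples.

Give the attacker of Step 2 the set $T$ and the coins of $\Pi_2$ as part of her coins, and give her $(S_T,Y_T)$ as additional leakage. By (F1), $\Pi_2$ is run only on the true set $T$, so she can reproduce both subprotocols. By (9), Theorem 4(a) applies to her.

It remains to verify (7). Put $U=(S,Y)$ and $V=(Z^n,L,T)$. The samples $(U_T,Z_T)$, listed in order, have law $P^t$. Since $V$ determines $Z_T$, Bayes' rule gives

$$\frac{P(V|U_T,Z_T)}{P(V|Z_T)}=\frac{P(U_T|V)}{P(U_T|Z_T)}.$$

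Choose $\eta>0$ with $\rho+4\eta<\rho'$. By Lemma 8, this ratio is at most $2^{(\rho+4\eta)t}$ with probability $1-o(1)$. By Lemma 6, a $\rho'$-adversary for the $t$ samples can generate $V$, jointly with those samples, up to total variation $o(1)$.

The security of $\Pi_2$ now shows that $K=K'$ with probability $1-o(1)$, and that $K$ is within $o(1)$ of uniform given $V$ and the transcript. Thus (7) holds for some $\alpha>0$, and $S^*_\rho>0$. ∎

**Proof of Theorem 13.** Let $Q$ attain the minimum in (2). The first assumption and (1) give

$$\widetilde{UI}(P)=\widetilde{UI}(Q)\le I_Q(S;Y|Z)=UI(P).$$

For the reverse inequality, fix a certificate $(a,b)$ and $\eta>0$. Write $a_n$ and $b_n$ for the sums of $a$ and $b$ over $n$ coordinates. Let $E$ be the event $b_n(S^n,Z^n)\le n(\bar b+\eta)$, and let $F=\{z^n:\Pr[E|z^n]\ge\frac12\}$. Let $P_n$ be $P^n$ conditioned on $E\cap\{Z^n\in F\}$.

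We have $\Pr[E]\to1$ and $\Pr[Z^n\notin F]\le2\Pr[E^c]$. Hence $\|P_n-P^n\|_{\mathsf{TV}}\to0$. By (4), for all $y^n$ and all $z^n\in F$,

$$\sum_{s^n}P_n(s^n|z^n)\,2^{a_n(s^n,y^n)}\le2^{n(\bar b+\eta)+1}.\tag{10}$$

Each of the two deficiencies of $P_n$ is the divergence from the $(S^n,Y^n)$-marginal of $P_n$ to a distribution of the form

$$R(s^n,y^n)=\sum_{z^n\in F}\nu(y^n,z^n)P_n(s^n|z^n),$$

where $\nu$ is a probability distribution. By the Donsker–Varadhan inequality and (10), this divergence is at least

$$\mathbb E_{P_n}a_n-\log\mathbb E_R2^{a_n}\ge n(\bar a-\bar b-\eta)-o(n).$$

The second and third assumptions now give

$$n\,\widetilde{UI}(P)=\widetilde{UI}(P^n)\ge\widetilde{UI}(P_n)-o(n)\ge n(\bar a-\bar b-\eta)-o(n).$$

Let $n\to\infty$ and then $\eta\to0$. Lemma 7 completes the proof. ∎
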